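# Private WaveCluster Needs a Logarithmic Margin to Beat Guessing on Square Grids, but Not on Narrow Planar Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private WaveCluster algorithms of Chen, Yu and Chirkova have a density slack of order (log N)/ε on a grid of N cells. We ask whether the logarithm can be removed when only most cluster labels must be right. We consider the Haar transform, side adjacency and a public density threshold, and assume that a margin separates dense cells from sparse ones.

On square grids and on g×3×3 grids, the logarithm cannot be removed. We construct datasets with two clusters, covering at least an eighth of the grid, on which every ε-private algorithm has expected error at least 1/2 − o(1) unless the margin is Ω((log N)/ε). The proof rests on a sharp inequality: for any λ-private release of uniform random bits, the squared advantages in guessing the nonempty prefix parities sum to at most sinh²(λ/2). Randomized response attains this value in the limit.

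In contrast, on planar grids of bounded width and any length, a margin of O(1/ε) suffices to label all but any fixed fraction of the cells, in expectation.

## 1. Introduction

Grid-based clustering finds clusters of arbitrary shape by selecting the dense cells of a grid and taking their connected components. WaveCluster [2] is a standard example, and Chen, Yu and Chirkova [1] gave differentially private versions of it. Their utility theorems control every cell whose value is far enough from a cutoff. The required distance has order (log N)/ε and comes from a union bound over the N cells.

Their experiments use three more forgiving measures, $DSG_C$, $OCM$ and $2CE$, which count the fraction of cells, or of pairs, that are clustered incorrectly. One might expect the union bound to be unnecessary for these measures. A margin of O(1/ε) already lets Laplace noise classify 99% of the cells as dense or sparse. The remaining mistakes can break clusters, but a trusted curator could compute the components exactly and randomize only afterwards.

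In this paper we show that the success of this plan depends on the shape of the grid. Fix a target error 0 < α < 1/2 and let ε ≤ 1. Assume the Haar transform, side adjacency, a public threshold, and clusters covering at least an eighth of the grid. For each of the three measures, in the form given in Section 3.3, the optimal worst-case margin is as follows.

| Grid | Optimal margin |
|---|---|
| g × g | Θ((log N)/ε) |
| g × 3 × 3 | Θ((log N)/ε) |
| g × w, for every g ≥ w | between Ω((log w)/ε) and O(w⁵ log(2w)/ε) |

Thus a family of planar grids admits a margin of O(1/ε) exactly when its shorter sides are bounded. A three-dimensional grid can need a logarithmic margin even when its cross-section is constant.

Our hard datasets consist of two interleaved spirals. Their dense cells are public, apart from a vanishing fraction, so the whole difficulty lies in cluster identification. On a square grid with margin at most (0.12 ln N)/ε, every private algorithm has expected error at least $1/2-N^{-\Omega(1)}$ on them. With margin (2.01 ln N)/ε, Laplace noise recovers the clusters exactly with high probability.

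The labels along the spirals are prefix parities of hidden bits. We bound what any private release reveals about these parities using anticommuting matrices (Theorem 2). The bound has an optimal constant and extends to approximate privacy.

For narrow planar grids we give an algorithm, PrivSCAN. It uses the fact that clusters running along a planar strip cannot exchange their order.

## 2. Related Work

Qiu and Yi [5] proved a logarithmic lower bound for private DBSCAN, which is the closest earlier result we know. Their guarantee requires every core point to be covered, and their instance hides one dense location among many. That argument says nothing about large clusters at known locations when almost half of the labels may be wrong. Imola et al. [6] proved tight lower bounds for private spanning trees and matchings. Their logarithmic factor depends on the average degree, which is constant on a grid.

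Harrison and Leeman [7] and Bairaktari et al. [8] proved tight lower bounds for private prefix sums. Like [7], we use uniform random bits and group privacy. Those bounds do not apply to parities, since a guess of a parity gives no estimate of the sum. Kairouz et al. [9] showed that randomized response is optimal when each party privatizes its own bit. Theorem 2 concerns a curator who sees all the bits.

Several of our tools come from other areas. Encoding prefix parities in the connectivity of two wires is standard in lower bounds for dynamic connectivity [10, 11], a problem that Eppstein [12] studied for pixel grids. Our datasets adapt this device. The matrices in Theorem 2 are those of Jordan and Wigner [13], whose sum is the signed hypercube of Huang [14]. Inequality (1) below is a known uncertainty relation for them (see [15]). The periodic extension in Lemma 1 follows classical proofs of Bernstein's inequality. We are not aware of an earlier use of these matrices to bound parity leakage under differential privacy.

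Barrington et al. [16] showed that connectivity in planar grids of constant width lies in AC⁰, so such grids cannot encode parity. This motivated PrivSCAN. Zhang et al. [17] earlier obtained private spatial decompositions with noise independent of their depth. Our rule for choosing scales is different, and resembles increase/decrease rules from congestion control.

## 3. Preliminaries

This section fixes the privacy model, the clustering model and the error measures.

### 3.1 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if

$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$$

for all events $S$ and all datasets $D,D'$ that differ by adding or removing one record. It is $\epsilon$-private if $\delta=0$ [3]. We use two standard facts.

**Group Privacy.** For datasets at distance $k$, the inequality holds with parameters $(k\epsilon,\ \delta e^{k\epsilon}/\epsilon)$.

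**Exponential Mechanism [4].** Suppose one record changes each cost $d(D,o)$ by at most 1. Then sampling $o$ from a finite set with probability proportional to $e^{-\epsilon d(D,o)/2}$ is $\epsilon$-private.

### 3.2 WaveCluster

We use the Haar transform, as do the utility theorems of [1]. Each transformed value is then a fixed multiple of the number of records in one block of the quantized space, and the blocks are disjoint. We call these blocks *cells* and rescale. The input is therefore an array $W$ of $N$ nonnegative integers, in which one record changes one entry by 1.

For integers $\tau,\Gamma\ge1$, the input has **margin** $\Gamma$ if every entry is at most $\tau$ or at least $\tau+\Gamma$. The cells of the second kind are *significant* and form the set $T$. The true clusters are the connected components of $T$, where cells are adjacent if they share a side (a face, in three dimensions).

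Algorithms are given $\tau$ and $\Gamma$. This strengthens the lower bounds, and it is an assumption of the upper bounds. Privacy must hold on all inputs, with or without a margin.

### 3.3 Quantitative Measures

An output is any family of disjoint sets of cells, called *private clusters*. A matching pairs some true clusters one-to-one with private clusters. The measures are those of [1].

- $DSG_C$ is the least cost of a matching, divided by $|T|$. A pair $(C,P)$ costs $\max\{|C\setminus P|,|P\setminus C|\}$, and an unmatched cluster costs its size.
- $OCM$ is the least value of $1-\sum_{(C,P)}|C\cap P|/|T|$ over matchings.
- $2CE$ is the probability that the true and private clusterings disagree on whether two independent uniform cells of $T$ share a cluster.

In [1], the last two measures compare trained classifiers on test records. We use their population forms, with test cells uniform on $T$ and true clusters as true classes. Training a classifier on a private output is post-processing, so our lower bounds cover every such classifier. Note that $DSG_C\ge OCM$.

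**Problem Statement.** Fix a grid, a measure and $0<\alpha<1/2$. Let $\Gamma^*$ be the least margin for which some private algorithm has expected error at most $\alpha$ on every input with that margin and with $|T|\ge N/8$. The size condition excludes the separate difficulty of locating a tiny cluster. We seek the order of $\Gamma^*$.

## 4. Approaches

We first construct the hard datasets and then describe the algorithm for narrow grids.

### 4.1 Twisted Cluster Pairs (Twist)

A *layout with $n$ twists* consists of disjoint sets of cells $V_t^+,V_t^-$ for $0\le t\le n$, together with $4n$ further cells called *switches*. We call $V_t^+\cup V_t^-$ *level* $t$ and write $V$ for the union of the levels. We require three properties.

1. Each $V_t^\pm$ is connected, no two of these sets are adjacent, and $|V_t^+|=|V_t^-|$.
2. For $1\le t\le n$ and signs $i,j$, the switch $(t,i,j)$ is adjacent to $V_{t-1}^i$ and $V_t^j$, and to no other set or switch.
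3. We have $|V|\ge\max\{2n^2,N/8\}$, and each level has at most $2|V|/n$ cells.

**Planar layout.** Consider a $g\times w$ grid with $g\ge w\ge5$. Put $n=\lfloor (w-1)/4\rfloor$ and $m=\lfloor (g-1)/2\rfloor-2n$. In centered coordinates, let ring $t$, for $1\le t\le n$, be the boundary of

$$[-m-2t,\ m+2t]\times[-2t,\ 2t].$$

Its four corners are switches, and its other cells form four sides.

For odd $t$, the set $V_t^+$ consists of the top sides of rings $t$ and $t+1$ and the cell between their midpoints. For even $t$, we use the right sides instead. For $t=0$ and $t=n$, only one of the two rings exists, and we take just its side. Finally, $V_t^-=-V_t^+$.

Properties 1 and 2 are immediate. Ring $t$ has $4m+16t-4$ side cells, so $|V|\ge4n(m+2n)$. Each level has at most $8(m+2n)$ cells, and

$$N\le(4n+4)(2(m+2n)+2)\le24n(m+2n).$$

This gives Property 3.

**Tube layout.** Consider a $g\times3\times3$ grid with $g\ge5$. Put $l=\lfloor\sqrt{g-1}\rfloor$ and $n=l-1$. Number the slices from 0, and identify each with $\{-1,0,1\}^2$.

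The set $V_t^\pm$ is the straight segment from slice $tl$ to slice $(t+1)l$, at position $\pm(1,0)$ for even $t$ and $\pm(0,1)$ for odd $t$. The switches are the corners of the slices $l,2l,\dots,nl$. The levels have equal size, $|V|=2l(l+1)$, and $N\le9(l+1)^2$. All three properties follow.

**The datasets.** For $x\in\{\pm1\}^n$, let $W_x$ equal $\tau+\Gamma$ on $V$ and on the switches $(t,i,j)$ with $ij=x_t$. Let it equal $\tau$ elsewhere. Write

$$\pi_t(x)=x_1\cdots x_t,\qquad \pi_0=1.$$

Then $W_x$ has exactly two clusters $C_+$ and $C_-$, of equal size, and $V_t^j$ lies in the cluster with sign $j\pi_t(x)$. Changing one bit of $x$ adds or removes $4\Gamma$ records in total. The distribution **Twist** is that of $W_x$ for uniform $x$.

```
A A A A A A A A .        B B B B B B B B .
A . . . A . . . B        B . . . B . . . A
A . . A A A A . B        B . B B B B . . A
A . B . . . A . B        B . B . . . A . A
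A . B . . . A . B        B . B . . . A . A
A . B . . . A . B        B . B . . . A . A
A . B B B B . . B        B . . A A A A . A
A . . . B . . . B        B . . . A . . . A
. B B B B B B B B        . A A A A A A A A
```

*Figure 1: The clusters for x = (+1, −1) and x = (−1, −1). The inputs differ only at the corners of the inner ring.*

**Discussion.** All the $W_x$ have the same multiset of values. WaveCluster's percentile rule, with $p=1-|T|/N$, selects exactly $T$ on each of them, so threshold estimation plays no part.

A direct packing of the $n$ one-bit changes of $W_x$ does not give a logarithmic bound. Changes to nearby bits produce nearly equal clusterings, so only $O(1/\alpha)$ of them are pairwise $\alpha$ apart.

### 4.2 Private Scanning of Narrow Grids (PrivSCAN)

Consider a grid with columns $1,\dots,g$ and $w$ rows. Pad it with empty columns to obtain columns $0,\dots,L$, where $L$ is a power of two and $g<L\le2g$. Given $0<\alpha<1$, set

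$$\eta=1/\lceil140w/\alpha\rceil,\qquad D=12\eta^{-3},\qquad Q=4(w+1)(D+1).$$

**Strands and patterns.** An interval $I=[a,b]$ of columns, with $a<b$, has length $|I|=b-a$. Consider the components of the significant cells restricted to $I$. A *strand* of $I$ is a component that meets both end columns. The *rank* $\rho(I)\le w$ is the number of strands. Strands are ordered from bottom to top (see Lemma 2).

The *pattern* of $I$ specifies the significant cells in its end columns and which of them are connected within $I$. There are at most $(2w+1)^{2w}$ patterns.

**Queries.** To *query* $I$, run the Exponential mechanism over patterns with budget $\epsilon/Q$. The cost of a pattern is the $\ell_1$ distance from $W|_I$ to the nearest array on $I$ with margin $\Gamma$ and that pattern. Unrealizable patterns are excluded.

If $W$ has margin $\Gamma$, the true pattern costs 0 and all others cost at least $\Gamma$. The answer is then wrong with probability at most

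$$q=(2w+1)^{2w}e^{-\epsilon\Gamma/(2Q)}.$$

**Names.** Among the columns that a true cluster meets, exactly one is divisible by the highest power of two. The cluster's lowest cell in that column is its *name*. PrivSCAN tries to label each significant cell with the name of its cluster. Cells with equal labels form a private cluster.

**Windows.** The algorithm divides an interval $I$ into *blocks*. For a block $B$, let $h$ be the largest power of two not exceeding $\max\{1,\eta|B|\}$. Extend $B$ by $\eta^{-2}|B|$ on each side, round the ends outward to multiples of $h$, and intersect with $I$. The result is the *window* $U(B)$. The multiples of $h$ divide it into *slabs* of length $h$.

Every interval $I$ that occurs is dyadic, so its ends are multiples of $h$. Since $h>\eta|B|/2$ and $|U(B)|\le5\eta^{-2}|B|$, a window has at most $10\eta^{-3}$ slabs.

Each recursive call receives *boundary data*: a pattern for $I$ and labels for the significant cells in its end columns. PrivSCAN starts with Fill$([0,L],0)$, whose boundary data are empty.

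**Algorithm 1: PrivSCAN**

```
procedure Fill(I = [a,b], r)
 1  if |I| = 1: output the labels given for column a; return
 2  if r > w: return
 3  t = a; s = 1
 4  while t < b:
 5     B = [t, min(t + floor(s), b)]; query B; t = right end of B
 6     if the reported rank exceeds r: keep B; s = s + η|B|
 7     else if |B| = 1: keep B
 8     else: discard B; s = s − |B|/2
 9  for each kept B, in order of nonincreasing length:
10     if every column of U(B) lies in fewer than D windows
          of blocks already accepted in this call:
11        accept B; query every slab of U(B)
12        for each slab J contained in B:
13           label the end columns of J by the rule below
14           Fill(J, r+1), passing these labels and J's reported pattern
```

**Labeling rule.** Gluing the slab patterns gives the connectivity within $U=U(B)$ of all cells in columns divisible by $h$. Let $v$ be a significant cell to be labeled, and let $K$ be its component within $U$.

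- (a) If $K$ meets neither end column of $U$, use the name of $K$. It can be computed because $K$ meets a column divisible by $h$, so its name lies in such a column.
- (b) If $K$ meets an end column of $I$, copy its label from the boundary data.
- (c) Otherwise, if $K$ is the $i$th strand of $U$, copy the label of the $i$th strand of $I$.

If the reported data do not determine a label, use an arbitrary one.

**Discussion.** Lines 3–8 adapt the block length to the scale at which the rank falls to $r$, while reading each column at most twice. Rule (c) then carries labels from the ends of $I$ to a distant window without querying the connections in between.

## 5. Privacy and Utility Analysis

We first analyze privacy, both of PrivSCAN and of arbitrary releases of bits. We then derive the lower and upper bounds on the margin.

### 5.1 Privacy Analysis

**Theorem 1.** *PrivSCAN is $\epsilon$-private.*

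*Proof.* Fix any sequence of query answers. Queries occur only at depths $r=0,\dots,w$. Calls at one depth have disjoint interiors, so a column belongs to at most two of them. Within a call, the column lies in at most two queried blocks and $2D$ queried slabs. It therefore lies in at most $Q$ queries.

A record affects one column. It changes at most $Q$ factors in the probability of the answer sequence, each by a factor of at most $e^{\epsilon/Q}$. The output is a function of the answers. ∎

The next lemma expresses an arithmetic mean of two probabilities through their geometric mean. We write $y_+=\max\{y,0\}$.

**Lemma 1.** *For $\lambda>0$, let $\Phi$ be the $2\lambda$-periodic function that equals $\cosh(u/2)$ on $[-\lambda,\lambda]$.*

*(i) We have $\Phi(u)=\sum_{k\in\mathbb Z}c_ke^{\mathrm i\pi ku/\lambda}$ with real $c_k$ and $\sum_k|c_k|=\cosh(\lambda/2)$.*

*(ii) For $y\ge z\ge0$,*

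$$0\le\frac{y+z}2-\sqrt{yz}\,\Phi\!\left(\ln\frac yz\right)\le\frac{(y-e^\lambda z)_+}2,$$

*where the term containing $\Phi$ is read as 0 if $z=0$.*

*Proof.* Integration gives

$$c_k=\frac{(-1)^k\sinh(\lambda/2)}{2\lambda\,(1/4+\pi^2k^2/\lambda^2)}.$$

The series converges absolutely and $\Phi$ is continuous. Hence $\sum|c_k|=\sum(-1)^kc_k=\Phi(\lambda)$, which proves (i).

Part (ii) is immediate if $z=0$. Otherwise put $u=\ln(y/z)$, so that $(y+z)/2=\sqrt{yz}\cosh(u/2)$. If $u\le\lambda$, the difference is zero.

If $u>\lambda$, the difference is nonnegative because $\Phi\le\cosh(\lambda/2)$. The upper bound is then equivalent to

$$\Phi(u)\ge\tfrac12\left(e^{\lambda-u/2}+e^{-u/2}\right).$$

For $\lambda<u\le2\lambda$, this holds because $\Phi(u)=\frac12(e^{\lambda-u/2}+e^{u/2-\lambda})$. For $u>2\lambda$, the right side is at most 1, and $\Phi\ge1$. ∎

**Theorem 2.** *Let $M$ be a mechanism on $\{\pm1\}^n$, with finite range, that is $(\lambda,\beta)$-private with respect to changing one bit, where $\lambda>0$. Let $X$ be uniform, and let*

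$$A_t=\mathbb E\,\big|\,\mathbb E[\pi_t(X)\mid M(X)]\,\big|$$

*be the best advantage in guessing $\pi_t(X)$ from the output. Then*

$$\sum_{t=0}^n(A_t-\beta)_+^2\le\cosh^2(\lambda/2).$$

*In particular, $\sum_{t=1}^nA_t^2\le\sinh^2(\lambda/2)$ when $\beta=0$. For each $\lambda$, no smaller constant holds for all $n$.*

*Proof.* Append a uniform bit $x_{n+1}$ that $M$ ignores. For $0\le t\le n$, let $x^t$ denote $x$ with bit $t+1$ flipped. Define an operator on complex functions of $x$ by

$$(H_tf)(x)=\pi_t(x)f(x^t).$$

Since $\pi_t(x^t)=\pi_t(x)$, each $H_t$ is real symmetric and squares to the identity. For $s<t$, flipping bit $s+1$ negates $\pi_t$, while flipping bit $t+1$ preserves $\pi_s$. Thus $H_sH_t=-H_tH_s$.

It follows that $\sum_tb_tH_t$ squares to $\|b\|_2^2$ times the identity for every real vector $b$. Taking $b_t=\langle f,H_tf\rangle$ gives $\|b\|_2^2\le\|b\|_2\|f\|_2^2$, that is,

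$$\Big(\sum_t\langle f,H_tf\rangle^2\Big)^{1/2}\le\|f\|_2^2.\tag{1}$$

Fix an output $o$ and put $\nu_o(x)=\Pr[X=x,\ M(X)=o]$. Define

$$R_t(o)=\sum_x\pi_t(x)\nu_o(x)=\sum_x\pi_t(x)\frac{\nu_o(x)+\nu_o(x^t)}2,$$

$$S_t(o)=\sum_x\pi_t(x)\sqrt{\nu_o(x)\nu_o(x^t)}\ \Phi\!\left(\ln\frac{\nu_o(x^t)}{\nu_o(x)}\right),$$

where terms of $S_t(o)$ with a zero probability are 0. Then $A_t=\sum_o|R_t(o)|$.

Let $f_k(x)=\nu_o(x)^{1/2+\mathrm i\pi k/\lambda}$, with $f_k(x)=0$ when $\nu_o(x)=0$. We have $\|f_k\|_2^2=\Pr[M(X)=o]$ and

$$S_t(o)=\sum_kc_k\langle f_k,H_tf_k\rangle.$$

By (1), Lemma 1(i) and the triangle inequality, the vector $(S_t(o))_t$ has Euclidean norm at most $\cosh(\lambda/2)\Pr[M(X)=o]$. Summing over $o$ gives

$$\Big\|\Big(\sum_o|S_t(o)|\Big)_t\Big\|_2\le\cosh(\lambda/2).\tag{2}$$

Each pair $\{x,x^t\}$ occurs twice in $R_t(o)-S_t(o)$, and $\Phi$ is even. Lemma 1(ii) therefore gives

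$$\sum_o|R_t(o)-S_t(o)|\le\sum_x\sum_o\big(\nu_o(x)-e^\lambda\nu_o(x^t)\big)_+\le\beta.$$

The last step holds because privacy bounds each inner sum by $\beta\Pr[X=x]$. Hence $(A_t-\beta)_+\le\sum_o|S_t(o)|$, and (2) proves the inequality. The case $\beta=0$ follows from $A_0=1$.

For sharpness, flip each bit independently with probability $1/(1+e^\lambda)$. This mechanism is $\lambda$-private and has $A_t=\tanh^t(\lambda/2)$. Finally, $\sum_{t\ge1}\tanh^{2t}(\lambda/2)=\sinh^2(\lambda/2)$. ∎

### 5.2 Utility Analysis

#### 5.2.1 Utility Analysis for Arbitrary Algorithms on Twist

**Theorem 3.** *Consider either layout of Section 4.1, with $n$ twists and margin $\Gamma$. Put*

$$\xi=\frac{5e^{2\epsilon\Gamma}}{\sqrt n}+\frac{\delta e^{4\epsilon\Gamma}}\epsilon.$$

*On an input drawn from Twist, every $(\epsilon,\delta)$-private algorithm satisfies*

$$\mathbb E[2CE]\ge\frac12-\frac\xi2,\qquad \mathbb E[DSG_C]\ge\mathbb E[OCM]\ge\frac12-\sqrt{\frac\xi2}.$$

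*Proof.* By group privacy, the output $O$ is a $(\lambda,\beta)$-private function of $x$, with $\lambda=4\epsilon\Gamma$ and $\beta=\delta e^{4\epsilon\Gamma}/\epsilon$. Put

$$A_{s,t}=\mathbb E\,\big|\,\mathbb E[\pi_s\pi_t\mid O]\,\big|.$$

For $t\ge s$ we have $\pi_s\pi_t=x_{s+1}\cdots x_t$. Treating $x_1,\dots,x_s$ as internal coins, Theorem 2 gives

$$\sum_{t\ge s}(A_{s,t}-\beta)_+^2\le\cosh^2(\lambda/2).$$

Let $\mu_t\le2/n$ be the fraction of $V$ in level $t$, so that $\|\mu\|_2\le\sqrt{2/n}$. By symmetry and Cauchy–Schwarz,

$$\sum_{s,t}\mu_s\mu_tA_{s,t}\le\beta+2\sqrt{2/n}\,\cosh(\lambda/2).$$

Let $u,v$ be independent uniform cells of $T$, and let $\chi$ give the sign of a cell's true cluster. The probability that $u$ or $v$ is a switch is at most $2/n$ and does not depend on $x$. If $u\in V_s^i$ and $v\in V_t^j$, then $\chi(u)\chi(v)=ij\,\pi_s\pi_t$. So every function $\phi(O,u,v)$ with values in $[-1,1]$ satisfies

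$$\mathbb E[\phi\,\chi(u)\chi(v)]\le\beta+2\sqrt{2/n}\,\cosh(\lambda/2)+2/n\le\xi.\tag{3}$$

Take $\phi=1$ when $u,v$ share a private cluster and $\phi=-1$ otherwise. The left side of (3) is then $1-2\,\mathbb E[2CE]$, which proves the first claim.

For a private cluster $P$, put $d(P)=(|P\cap C_+|-|P\cap C_-|)/|T|$. Taking $\phi$ to be the indicator that $u,v$ share a private cluster gives $\mathbb E\sum_Pd(P)^2\le\xi$.

Suppose a matching pairs $C_+$ with $P_1$ and $C_-$ with $P_2$, where a missing partner is the empty set. The correctly matched fraction is

$$\frac{|P_1\cap T|+|P_2\cap T|}{2|T|}+\frac{d(P_1)-d(P_2)}2\le\frac12+\Big(\frac12\sum_Pd(P)^2\Big)^{1/2}.$$

Jensen's inequality proves the second claim. ∎

#### 5.2.2 Utility Analysis for PrivSCAN

Planarity enters only through the following lemma.

**Lemma 2.** *The strands of an interval have a well-defined vertical order. If $J\subseteq I$, then $\rho(J)\ge\rho(I)$. If the ranks are equal, the $i$th strand of $J$ lies in the $i$th strand of $I$ for every $i$.*

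*Proof.* Disjoint paths that join the left and right sides of a rectangle, inside it, have their endpoints in the same vertical order on both sides. Applied to paths between arbitrary end cells of two strands, this shows that the order of strands is well defined.

Let $I=[a,b]$ and $J=[c,d]$. In each strand of $I$, take a path from column $a$ and stop it when it first reaches column $d$. These paths arrive in the order of their strands. The part of each path after its last visit to column $c$ crosses $J$, so it lies in a strand of $J$.

This defines an order-preserving injection from the strands of $I$ to those of $J$, in which each strand contains its image. When the ranks are equal, it is a bijection. ∎

Call Fill$(I,r)$ **sound** if its boundary data are correct and either $|I|=1$ or $\rho(I)\ge r$.

**Lemma 3.** *Suppose that $W$ has margin $\Gamma$ and $q\le\eta^4$. In a sound call with $|I|\ge2$, the expected length of $I$ not covered by sound direct subcalls is at most $35\eta|I|$.*

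*Proof.* Call a subinterval of $I=[a,b]$ *tight* if its rank is $r$. By Lemma 2, all other subintervals have larger rank, and a subinterval that contains a tight interval is tight.

Divide $I$ into intervals $J_i=[u_{i-1},u_i]$ as follows. Put $u_0=a$. Let $u_i$ be the first column for which $[u_{i-1},u_i]$ is tight, or $b$ if there is none. Every $J_i$ except possibly the last is tight, and no subinterval of $[u_{i-1},u_i-1]$ is tight. Put

$$\sigma_i=\eta^2\big(|J_{i-1}|+|J_i|+|J_{i+1}|\big),$$

where missing intervals have length 0. Then $\sum_i\sigma_i\le3\eta^2|I|$. A block is *short* if it shares a column with some $J_i$ and has length less than $\sigma_i$.

**Correctness of the labels.** Let $B$ be an accepted block that is not short. Suppose its query and all slab queries in its window $U$ are correct. We show that its subcalls are sound.

In case (a) of the labeling rule, $K$ is a whole true cluster, so its name is correct. Case (b) is correct because the boundary data are.

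In the remaining case, $K$ reaches an end column of $U$ that is not an end column of $I$. Let $F$ be the interval between that column and the nearer end of $B$. It has length at least $\eta^{-2}|B|$.

Suppose this end of $B$ lies in $J_i$. Since $B$ is not short, $|F|\ge|J_{i-1}|+|J_i|+|J_{i+1}|$. As $F$ does not reach the end of $I$ on its side, $J_i$ has a neighbor on that side, and $F$ contains it. For the same reason, this neighbor is not the last interval. Hence $F$ is tight, and

$$\rho(F)=\rho(U)=\rho(I)=r.$$

The component $K$ crosses $F$, so it contains a strand of $F$. By Lemma 2, $K$ is a strand of $U$ and lies in the strand of $I$ with the same index. Thus rule (c) applies and is correct.

Finally, $B$ was kept after a correct query, so $|B|=1$ or $\rho(B)>r$. Its slabs therefore have length 1 or rank at least $r+1$, and its subcalls are sound.

It remains to bound the length lost in each of five ways.

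**Discarded blocks.** The variable $s$ starts at 1 and never falls below 1. Its increases total at most $\eta|I|$, and its decreases total half the discarded length. The discarded length is thus at most $2\eta|I|$.

**Wrong answers.** Let $E$ be the total length of blocks answered incorrectly on Line 5. Each block is chosen before it is queried, so $\mathbb E[E]\le q|I|\le\eta|I|$. Accepted blocks with a wrong slab answer have expected total length at most $10\eta^{-3}q|I|\le10\eta|I|$.

**Short blocks.** Fix $i$. At most three blocks meet $J_i$ without lying inside $[u_{i-1},u_i-1]$. Those of length less than $\sigma_i$ contribute at most $3\sigma_i$.

The blocks inside $[u_{i-1},u_i-1]$ are consecutive and have rank above $r$. Follow the potential $\min\{s,3\sigma_i\}$ along them. A correct answer never decreases it, and a wrong answer decreases it by at most $|B|/2$. A correct answer with $|B|<\sigma_i$ increases it by exactly $\eta|B|$, because $s<|B|+1\le2|B|<2\sigma_i$ before the step.

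The net increase is at most $3\sigma_i$. Summing over $i$, the correctly answered short blocks have total length at most

$$3\sum_i\sigma_i+\frac1\eta\Big(3\sum_i\sigma_i+\frac E2\Big).$$

Its expectation is at most $19\eta|I|$.

**Rejected blocks.** Every point of $U(B)$ is within $3\eta^{-2}|B|$ of every point of $B$. If a kept block $B$ is not accepted, its window meets the windows of $D$ accepted blocks $B'$ with $|B'|\ge|B|$. All of $B$ then lies within $6\eta^{-2}|B'|$ of the left end of each such $B'$.

These neighborhoods, over all accepted blocks, have total length at most $12\eta^{-2}|I|$. They cover each rejected block at least $D$ times. The rejected length is therefore at most $12\eta^{-2}|I|/D=\eta|I|$.

**Rounding.** If $h=1$, the slabs inside $B$ cover it. Otherwise they miss at most $2h\le2\eta|B|$. This loses at most $2\eta|I|$ in total.

The five losses sum to at most $(2+11+19+1+2)\eta|I|=35\eta|I|$. ∎

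A cell is *wrong* if it is significant and does not receive the name of its cluster, or if it is not significant and receives a label.

**Theorem 4.** *There is an absolute constant $C$ with the following property. On a $g\times w$ grid, let $0<\alpha<1$ and let the input have margin*

$$\Gamma\ge\frac{Cw^5}{\alpha^3\epsilon}\ln\frac{2w}\alpha.$$

*Then PrivSCAN has at most $\alpha N$ wrong cells in expectation. If $T\ne\emptyset$, each of the three measures has expectation at most $2\alpha N/|T|$.*

*Proof.* The condition $q\le\eta^4$ holds when

$$\Gamma\ge\frac{2Q}\epsilon\ln\big((2w+1)^{2w}\eta^{-4}\big).$$

Since $Q=O(w^4/\alpha^3)$, this follows from the hypothesis for a suitable $C$.

The initial call is sound. Calls at one depth have total length at most $L$, and a sound call at depth $w+1$ has length 1. Applying Lemma 3 at each depth, the expected length not covered by sound calls of length 1 is at most $35\eta(w+1)L$.

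A sound call on $[t,t+1]$ labels column $t$ correctly, and no other call outputs that column. So the number $Z$ of wrong cells satisfies

$$\mathbb E[Z]\le35\eta(w+1)Lw\le140\eta wN\le\alpha N.$$

Match each true cluster to the private cluster that carries its name, if there is one. A wrong cell contributes at most 2 to the cost, and other cells contribute nothing. Thus $OCM\le DSG_C\le2Z/|T|$. A pair is treated inconsistently only if it contains a wrong cell, so also $2CE\le2Z/|T|$. ∎

#### 5.2.3 The Optimal Margin

**Theorem 5.** *Fix $0<\alpha<1/2$ and any of the three measures, and let $0<\epsilon\le1$. The following bounds hold in the setting of Section 3, with constants depending only on $\alpha$.*

1. *Under $\epsilon$-privacy, $\Gamma^*=\Theta((\log N)/\epsilon)$ on sufficiently large $g\times g$ and $g\times3\times3$ grids.*
2. *Under $(\epsilon,\delta)$-privacy with $\epsilon/\delta$ sufficiently large, $\Gamma^*=\Theta(\min\{\log N,\log(\epsilon/\delta)\}/\epsilon)$ on the same grids.*
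3. *Under $\epsilon$-privacy on $g\times w$ grids with $g\ge w$, we have $\Gamma^*=O(w^5\log(2w)/\epsilon)$. For sufficiently large $w$, also $\Gamma^*=\Omega((\log w)/\epsilon)$.*

*Proof.* By Theorem 3, expected error at most $\alpha$ requires $\xi\ge2(1/2-\alpha)^2$. One of the two terms of $\xi$ is at least half of this, so

$$4\epsilon\Gamma\ge\min\{\ln n,\ \ln(\epsilon/\delta)\}-O_\alpha(1),$$

where the second argument is infinite if $\delta=0$. We have $n=\Theta(\sqrt N)$ on squares and tubes, and $n=\Theta(w)$ on planar grids. This gives all the lower bounds.

For the upper bound in (1), add independent Laplace noise of scale $1/\epsilon$ to each entry, as in the private quantization of [1]. Threshold at $\tau+\Gamma/2$ and output the components. Some cell is misclassified with probability at most $\frac N2e^{-\epsilon\Gamma/2}$, and each measure is always at most $2N/|T|\le16$. So $\Gamma\ge(2/\epsilon)\ln(8N/\alpha)$ suffices.

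For (2), we may instead use Laplace noise truncated to $[-R,R]$, where

$$R=\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big).$$

For $0<\delta<1/2$, this is $(\epsilon,\delta)$-private on a count [18]. A record affects only one count, and any margin $\Gamma>2R$ gives exact recovery. We use the better of the two algorithms.

The upper bound in (3) is Theorem 4 with $\alpha/16$ in place of $\alpha$. ∎

## 6. Conclusion

For Haar WaveCluster on square grids, the logarithmic margin of cellwise noise is necessary in the worst case. This remains true when there are two large clusters, their cells are almost entirely public, and any fixed error below one half is acceptable. The obstruction is that clusters can wind around each other. Planar grids of bounded width limit such winding, and there a margin independent of the length suffices.

Three questions remain open. On planar strips, we have not closed the gap between log w and w⁵ log w. On square grids, our bounds place the coefficient of (ln N)/ε between 1/8 and 2. Finally, we have not treated other wavelets, or a version of PrivSCAN that must estimate its threshold privately.
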